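# Scale-Free Regulated State Synchronization without Measuring the Delayed Input: Solvability Conditions and Delay Margins for Linear Time-Invariant Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scale-free protocols of Liu, Nojavanzadeh, Saberi, Saberi and Stoorvogel tolerate unknown nonuniform input delays, but every agent has to measure its own delayed input. This paper determines what is possible without that measurement. The agents are identical, linear, stabilizable and detectable, with no eigenvalues in the open right half plane. The protocols are linear and time-invariant, have any finite order and message dimension, and differ between agents only according to whether the agent observes the reference. Let $\bar\tau>0$ bound the delays, and let $\omega_{\max}$ be the largest frequency of an imaginary-axis eigenvalue of the agents (zero if there is none). One protocol can serve all directed networks reachable from the reference if and only if $\omega_{\max}=0$. In that case $\bar\tau$ is arbitrary and the delays may vary in time. For constant delays on undirected networks, or on directed networks whose cycles have at most a given length $\ell\ge2$, a protocol exists if $\bar\tau\omega_{\max}<\pi$ and none exists if $\bar\tau\omega_{\max}>\pi$. The case of equality is left open.

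## 1 Introduction

Input delays limit the ability of a multi-agent system (MAS) to synchronize. Delay bounds were first found for integrator agents [2] and later for general agents that are at most critically unstable, with uniform [3] and nonuniform [4] delays. The low-gain designs of [3, 4] use bounds on the Laplacian spectrum. On undirected graphs they work when $\bar\tau\omega_{\max}<\pi/2$.

Liu, Nojavanzadeh, Saberi, Saberi and Stoorvogel [1] removed all dependence on the network. Under the same inequality, one protocol with additional information exchange works for every number of agents and every directed graph reachable from the reference. See [5] for discrete time. The delays $\tau_i$ in [1] are unknown, yet the signal $u_i(t-\tau_i)$ drives the protocol of agent $i$. This signal makes the delays cancel from the observer errors. Since it cannot be computed without knowing $\tau_i$, it requires a sensor behind the delay. We ask whether scale-free design survives the removal of that sensor.

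Several limitations of linear control are related to this question. Poles at $\pm j\omega$ restrict the delay margin of a single loop to $2\pi/\omega$ [6]. Delay margins for consensus of first-order agents under PD protocols are studied in [7]. Conventional high-order consensus loses stability on large networks [8], which serial consensus avoids [9]. Transmission delays can destroy agreement on periodic trajectories even on a fixed graph [10], whereas a sufficiently small input delay preserves exponential synchronization on a fixed graph.

We prove the following for the agents of [1] with partial-state coupling, and for linear time-invariant protocols that do not use the delayed input and are the same for all non-root agents.

- If $\omega_{\max}=0$, the sensor is unnecessary. For every $\bar\tau$, one protocol works on all networks, even for arbitrarily fast time-varying delays (Theorem 1).
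- If $\omega_{\max}>0$, no protocol works on all networks, however small $\bar\tau>0$ is. This already holds for equal delays, unit weights and in-degree two (Theorem 3).
- On undirected networks, and on networks with cycles of length at most $\ell\ge2$, the supremum of the tolerable bounds on constant nonuniform delays is exactly $\pi/\omega_{\max}$ (Theorems 2 and 4). On these classes this doubles the bound of [1, 4], with neither the sensor nor bounds on the weights or the number of agents.

Our protocols have higher order and longer messages than those of [1], and we make no claim about convergence rates.

The design adds a Youla parameter [11], itself implemented over the network, to the observer structure of [1]. The product used in Theorem 1 is inspired by serial consensus [9]. The link between cycle length and spectral sectors goes back to [12], and sectors of diagonally scaled Laplacians are used in [13]. The proof of Theorem 3 uses a Puiseux argument familiar from stable polynomials [14]. The averaging of delays behind Theorem 4 is a counterpart of convex-hull stability certificates [15].

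### Notations and definitions

We write $j=\sqrt{-1}$, $\otimes$ for the Kronecker product, $M^*$ for the conjugate transpose and $\|\cdot\|$ for the Euclidean norm and its induced norm. The degree of a polynomial in several variables is its total degree.

A graph on $N$ nodes has weights $a_{ik}\ge0$ with $a_{ii}=0$, where $a_{ik}>0$ indicates an edge from $k$ to $i$. Its Laplacian $L$ is defined by $(L\mathbf x)_i=\sum_ka_{ik}(\mathbf x_i-\mathbf x_k)$. Cycles are directed and simple.

The numerical range of $M$ is $\{\mathbf x^*M\mathbf x:\|\mathbf x\|=1\}$. We use two inequalities for a rational function $f$.

- *Von Neumann* [16]: if $M+M^*>0$, then $\|f(M)\|\le\sup_{\operatorname{Re}\lambda>0}|f(\lambda)|$.
- *Crouzeix–Palencia* [17]: $\|f(M)\|$ is at most $1+\sqrt2<3$ times the supremum of $|f|$ over the numerical range of $M$.

## 2 Problem formulation

The agents and the exosystem are

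$$\dot x_i(t)=Ax_i(t)+Bu_i(t-\tau_i),\quad y_i=Cx_i,\qquad \dot x_r=Ax_r,\quad y_r=Cx_r,\tag{1}$$

where $x_i\in\mathbb R^n$ and $\tau_i\in[0,\bar\tau]$ for $i=1,\dots,N$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, the pair $(C,A)$ is detectable, and $A$ has no eigenvalue with positive real part.

This assumption holds throughout. Let $\Omega=\{\omega\in\mathbb R:\det(j\omega I-A)=0\}$ and $\omega_{\max}=\max(\Omega\cup\{0\})$.

A *network* is a graph with a set of *roots* such that every node can be reached from a root. Put $\iota_i=1$ for roots and $\iota_i=0$ otherwise. The expanded Laplacian $\bar L=L+\operatorname{diag}\{\iota_i\}=[\bar\ell_{ik}]$ is a nonsingular M-matrix, so its eigenvalues have positive real parts. With $\tilde x_i=x_i-x_r$, agent $i$ receives

$$\bar\zeta_i=\sum_k\bar\ell_{ik}C\tilde x_k,\qquad \hat\zeta_i=\sum_ka_{ik}(\xi_i-\xi_k),$$

where $\xi_k$ is a message produced by agent $k$. We consider protocols

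$$\dot x_{c,i}=A_cx_{c,i}+C_c\bar\zeta_i+D_c\hat\zeta_i,\qquad u_i=F_cx_{c,i},\qquad \xi_i=H_cx_{c,i}.\tag{2}$$

The matrices are real. They may depend on $\iota_i$, but not otherwise on $i$. The dimensions of $x_{c,i}$ and $\xi_i$ are free. The essential difference from the protocols of [1] is that $u_i(t-\tau_i)$ does not appear.

**Definition 1.** $\mathbb G$ is the class of all networks, and $\mathbb G_{\rm u}$ is the class of undirected networks ($a_{ik}=a_{ki}$). For $\ell\ge2$, $\mathbb G_\ell$ is the class of networks whose cycles have at most $\ell$ nodes.

None of these classes bounds $N$ or the weights.

**Problem 1.** Given $(A,B,C)$, $\bar\tau>0$ and a class of networks, find one protocol (2) such that $\tilde x_i(t)\to0$ for all $i$, for every network in the class, all constant delays $\tau_i\in[0,\bar\tau]$ and all initial functions of the agents and protocols.

## 3 Protocol design

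### 3.1 Structure of the protocol

Choose $F$ and $K$ such that $A-BF$ and $A-KC$ are Hurwitz. Define

$$\begin{aligned}Y(s)&=F(sI-A)^{-1}K,& M(s)&=\big(I+F(sI-A)^{-1}B\big)^{-1},\\ G(s)&=C(sI-A+KC)^{-1}B,& X(s)&=I+F(sI-A+KC)^{-1}B.\end{aligned}$$

The matrices $G$, $X$, $MY=F(sI-A+BF)^{-1}K$ and $T_0=MYG$ are stable. The resolvent identity gives $M^{-1}-YG=X$, and hence $I-T_0=MX$.

Choose a real polynomial $h$ such that $1+(1-\mu)h(\mu)=0$ at each eigenvalue $\mu\ne1$ of the matrices $T_0(j\omega)$, $\omega\in\Omega$. This is possible because these eigenvalues form a finite set closed under conjugation. Set

$$Z=Xh(T_0)MY,\qquad T=M(Y+Z)G=T_0+(I-T_0)h(T_0)T_0.$$

Then $Z$ and $T$ are stable and strictly proper, and

$$\text{every eigenvalue of }T(j\omega)\text{ is }0\text{ or }1\qquad(\omega\in\Omega).\tag{3}$$

Call a real polynomial $q(s,\lambda)$ *admissible* if it is monic in $s$, its degree equals its degree in $s$, and it has no zero with $\operatorname{Re}s\ge0$ and $\operatorname{Re}\lambda>0$. Products of admissible polynomials are admissible.

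A *shaping function* is a quotient $g=p/q$ of real polynomials such that:

- $q$ is admissible and $\deg p\le\deg q$;
- $\lambda$ divides $p$;
- $(s-j\omega)^n$ divides $q-p$ for every $\omega\in\Omega$.

Given such a function, let

$$Q(s,\lambda)=\frac1\lambda\Big[(1-g(s,\lambda))Y(s)-g(s,\lambda)Z(s)-Y(s+\lambda)\Big].\tag{4}$$

**Lemma 1.** *There are constant real matrices such that $Q=F_q(sI-A_q-\lambda E_q)^{-1}C_q$ and $A_q+\lambda E_q$ is Hurwitz whenever $\operatorname{Re}\lambda>0$.*

*Proof.* The numerator of $1-g$ cancels the imaginary-axis poles of $Y$, and $\det((s+\lambda)I-A)$ is admissible. So the bracket in (4) has an admissible denominator $q_0$, of degree $r$ say, and a numerator of lower degree. The bracket vanishes at $\lambda=0$, so $\lambda$ divides that numerator. Hence $Q=P/q_0$ with $\deg P<r$.

Put $\alpha=1/(s+1)$ and $\beta=\lambda/(s+1)$. Expansion in powers of $s+1$ and $\lambda$ gives

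$$\frac{q_0}{(s+1)^r}=1-\sum_{1\le k+l\le r}c_{kl}\alpha^k\beta^l,\qquad \frac{P}{(s+1)^r}=\alpha\sum_{k+l<r}P_{kl}\alpha^k\beta^l.$$

For an input $\eta$, take states $\phi$ and $\phi_{kl}$, $1\le k+l\le r$, and abbreviate $\phi_{00}=\phi+\sum c_{kl}\phi_{kl}$. Let

$$\dot\phi=-\phi+\eta,\qquad \dot\phi_{kl}=-\phi_{kl}+\phi_{k-1,l}\ \ (k\ge1),\qquad \dot\phi_{0l}=-\phi_{0l}+\lambda\phi_{0,l-1}\ \ (l\ge1).$$

The state matrix is affine in $\lambda$, and the output $\sum P_{kl}\phi_{kl}$ has transfer matrix $Q$. An eigenvector for an eigenvalue $s\neq-1$ satisfies $\phi=0$ and $\phi_{kl}=\alpha^k\beta^l\phi_{00}$ with $\phi_{00}\ne0$. This forces $q_0(s,\lambda)=0$. ∎

Let $R(s)$ be a stable, proper, real rational scalar filter with a minimal realization. The protocol is

$$\left\{\begin{aligned}
\dot{\hat x}_i&=A\hat x_i+B\textstyle\sum_k\bar\ell_{ik}v_k+K\eta_i, &\eta_i&=\bar\zeta_i-C\hat x_i,\\
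\dot\chi_i&=A\chi_i+Bv_i+\hat x_i-\textstyle\sum_k\bar\ell_{ik}\chi_k,& v_i&=-F\chi_i+F_q\psi_i,\\
\dot\psi_i&=A_q\psi_i+E_q\textstyle\sum_k\bar\ell_{ik}\psi_k+C_q\eta_i,& u_i&=R(s)v_i.
\end{aligned}\right.\tag{5}$$

It has the form (2) with $\xi_i=(\chi_i,\psi_i)$, because $\sum_k\bar\ell_{ik}\xi_k=\hat\zeta_i+\iota_i\xi_i$. The delays enter the closed loop only through

$$w_i(t)=u_i(t-\tau_i)-v_i(t).$$

**Lemma 2.** *Regard $w$ as an external input of (1), (5), written in terms of $\tilde x$. For every network the state matrix is Hurwitz, and the transfer matrix from $w$ to $v$ is $-g(s,\bar L)\otimes T(s)$.*

*Proof.* The network enters only through $\bar L$, so we may compute with a scalar $\lambda$, $\operatorname{Re}\lambda>0$, and then substitute $\bar L$. For $\bar e=\lambda\tilde x-\hat x$ and $e=\tilde x-\chi$ we obtain

$$\begin{aligned}\dot{\bar e}&=(A-KC)\bar e+\lambda Bw,&\dot\psi&=(A_q+\lambda E_q)\psi+C_qC\bar e,\\ \dot e&=(A-\lambda I)e+\bar e+Bw,&\dot\chi&=(A-BF)\chi+BF_q\psi+\lambda e-\bar e.\end{aligned}$$

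Together with $R$, this is a cascade of Hurwitz systems.

In the frequency domain, $\eta=\lambda Gw$ and $\hat x-\lambda\chi=((s+\lambda)I-A)^{-1}K\eta$. Inserting $\chi=(sI-A)^{-1}(Bv+\hat x-\lambda\chi)$ into $v=-F\chi+Q\eta$ gives

$$M^{-1}v=-\big[Y(s)-Y(s+\lambda)-\lambda Q\big]Gw=-g\,(Y+Z)Gw.$$

Thus $v=-gTw$. ∎

### 3.2 Arbitrary networks

Suppose that $\omega_{\max}=0$. Take $R=1$ and

$$g(s,\lambda)=1-\prod_{k=1}^n\frac{s(s+1+\lambda)}{q_k(s,\lambda)},\qquad q_k=s(s+1)+\lambda(s+k\varepsilon).\tag{6}$$

Put $r_k=\prod_{l\ne k}k/(k-l)$, where $1\le l\le n$, and $b_1=\sup_{\nu\in\mathbb R}|1+j\nu|\,\|T(j\nu)\|<\infty$. Choose $\varepsilon$ such that

$$0<\varepsilon\le\frac1{2n},\qquad \bar\tau\gamma_1<1,\quad\text{where }\gamma_1=2\varepsilon b_1\sum_{k=1}^nk|r_k|.\tag{7}$$

**Theorem 1.** *Let Assumption 1 hold and $\omega_{\max}=0$. For every $\bar\tau>0$, the protocol (5)–(7) solves Problem 1 on $\mathbb G$. It also achieves $\tilde x_i\to0$ for all measurable time-varying delays $\tau_i(t)\in[0,\bar\tau]$.*

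*Proof.* **Step 1: a scalar estimate.** For $s\neq0$ we have

$$q_k=\lambda s(s+1)\Big[\frac1\lambda+\frac{k\varepsilon}s+\frac{1-k\varepsilon}{s+1}\Big].$$

If $\operatorname{Re}s\ge0$ and $\operatorname{Re}\lambda>0$, the bracket has real part at least $1/(2|s+1|^2)$. Also $q_k(0,\lambda)\ne0$. So $q_k$ is admissible, and (6) is a shaping function.

We have $\prod_k(1+kz)^{-1}=\sum_kr_k(1+kz)^{-1}$ and $\sum_k r_k=1$. Substituting $z=\varepsilon\lambda/(s(s+1+\lambda))$ yields $g=\sum_kr_kk\varepsilon\lambda/q_k$. The bound on the bracket gives $|s\lambda/q_k|\le2|s+1|$. Therefore

$$|\nu\,g(j\nu,\lambda)|\,\|T(j\nu)\|\le\gamma_1\qquad(\nu\in\mathbb R,\ \operatorname{Re}\lambda>0).\tag{8}$$

**Step 2: the network.** Since $\bar L$ is a nonsingular M-matrix, there is a diagonal $W>0$ with $W\bar L+\bar L^*W>0$ [18, Ch. 6]. Measure stacked signals in the norm $(\sum_iW_i\|w_i\|^2)^{1/2}$, and let $\|\cdot\|_t$ be the associated $L^2[0,t]$ norm.

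Apply von Neumann's inequality to $W^{1/2}\bar LW^{-1/2}$. By Lemma 2 and (8), the stable system from $w$ to $\dot v$ has gain at most $\gamma_1$. Hence $\|\dot v\|_t\le\gamma_1\|w\|_t+c$ with $c$ independent of $t$.

For $t\ge\bar\tau$ we have $\|w_i(t)\|\le\int_{t-\bar\tau}^t\|\dot v_i\|$. Young's inequality then gives $\|w\|_t\le\bar\tau\|\dot v\|_t+c'$. As $\bar\tau\gamma_1<1$, it follows that $w\in L^2$. The state of a Hurwitz system with an $L^2$ input tends to zero. ∎

### 3.3 Undirected networks and networks with bounded cycles

Now let $\bar\tau\omega_{\max}<\pi$. By interpolation, choose $R$ as a real polynomial in $1/(s+1)$ with

$$R(j\omega)=e^{j\omega\bar\tau/2}\qquad(\omega\in\Omega).\tag{9}$$

For an integer $d\ge1$ and $\varepsilon>0$, put

$$\theta_n(z)=1-\frac1d\sum_{k=1}^d(1+2^kz)^{-n},\qquad g=1-\prod_{\omega\in\Omega}\Big[1-\theta_n\Big(\frac{\varepsilon}{s-j\omega}\Big)\theta_n\Big(\frac{\lambda}{s-j\omega}\Big)\Big].\tag{10}$$

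This is a shaping function. It is real because $\Omega=-\Omega$, and its denominator consists of factors $s-j\omega+2^k\varepsilon$ and $s-j\omega+2^k\lambda$. The divisibility conditions follow from $\theta_n(0)=0$ and $(1+2^k\lambda/\sigma)^{-n}=\sigma^n/(\sigma+2^k\lambda)^n$.

The average over $d$ time scales lets $g$ pass from $0$ to $1$ while staying almost real.

**Theorem 2.** *Let Assumption 1 hold, $\ell\ge2$ and $\bar\tau\omega_{\max}<\pi$. There are $d$ and $\varepsilon$, depending on the networks only through $\ell$, for which the protocol (5), (9), (10) solves Problem 1 on $\mathbb G_{\rm u}\cup\mathbb G_\ell$.*

The proof uses the following lemma. Let $\Sigma=\{\lambda\ne0:|\arg\lambda|\le\pi/2-\pi/\ell\}$.

**Lemma 3.** *For a network in $\mathbb G_{\rm u}\cup\mathbb G_\ell$, the diagonal block of $\bar L$ belonging to any strongly connected component is diagonally similar to a matrix with numerical range in $\Sigma$.*

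*Proof.* In the undirected case the block is symmetric and positive definite.

Otherwise write the block as $L'+J$, where $L'$ is the Laplacian of the component and $J\ge0$ is diagonal. The component contains a root or has an incoming edge, so $J\neq0$. Let $W$ be the diagonal matrix formed from a positive left null vector of $L'$.

The weights $W_ia_{ik}$ form a circulation on the component and thus decompose into cycles. So $WL'$ is a positive combination of Laplacians of unit-weight cycles of lengths $r\le\ell$. Each of these is normal, with nonzero eigenvalues $1-e^{2\pi jk/r}\in\Sigma$. Hence $\mathbf x^*W(L'+J)\mathbf x\in\Sigma\cup\{0\}$.

If this number is zero, then $\mathbf x$ is constant on the component and $J\mathbf x=0$, so $\mathbf x=0$. The required matrix is $W^{1/2}(L'+J)W^{-1/2}$. ∎

*Proof of Theorem 2.* **Step 1: reduction to the imaginary axis.** Let $\Delta(s)=\operatorname{diag}\{R(s)e^{-s\tau_i}\}$. By Lemma 2, any characteristic root in the closed right half plane is a zero of

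$$\det\big(I+\kappa\,[(\Delta(s)-I)g(s,\bar L)]\otimes T(s)\big)$$

for $\kappa=1$. This function is holomorphic on that half plane, equals $1$ for $\kappa=0$, and tends to $1$ at infinity uniformly in $\kappa\in[0,1]$. By the argument principle it suffices to exclude imaginary zeros for all $\kappa\in[0,1]$.

The determinant factors over the strongly connected components and over the eigenvalues of $T$. Diagonal similarities commute with $\Delta$. By Lemma 3 it is therefore enough to show that

$$I+\kappa\mu(\Delta(j\nu)-I)\,g(j\nu,L_0)\tag{11}$$

is nonsingular for all real $\nu$, all eigenvalues $\mu$ of $T(j\nu)$, and all $L_0$ with numerical range in $\Sigma$. Here $\Delta$ is restricted to the component.

**Step 2: choice of parameters.** Put $c_0=\cos(\bar\tau\omega_{\max}/2)>0$ and $b=\sup_\nu\|T(j\nu)\|(1+|R(j\nu)|)$. Fix $\delta\in(0,1]$ with $12b\delta\le c_0/12$.

By (3) and continuity there is $\gamma>0$, smaller than half the distance between any two points of $\Omega$, with the following property. If $\omega\in\Omega$, $|\nu-\omega|\le\gamma$ and $\mu$ is an eigenvalue of $T(j\nu)$, then some $\mu_0\in\{0,1\}$ satisfies

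$$\|\mu(\Delta(j\nu)-I)-\mu_0(\Delta(j\omega)-I)\|\le c_0/12\tag{12}$$

for all delays in $[0,\bar\tau]$. Since $\Delta$ is diagonal, $\gamma$ does not depend on its size.

Let $\mathcal S=\{z\ne0:|\arg z|\le\pi-\pi/\ell\}$. The functions $(1+z)^{-n}$ and $(1+z)^{-1}$ are bounded on $\mathcal S$. Both are $1+O(|z|)$ near zero and $O(1/|z|)$ near infinity. So there is $c=c(n,\ell)$ such that, for $z,z'\in\mathcal S$ with $|z|=|z'|$,

$$|(1+z)^{-n}-(1+z')^{-1}|\le c\min\{|z|,1/|z|\}.$$

Moreover $\sum_k\min\{2^k|z|,2^{-k}/|z|\}\le4$. Choosing $d\ge4c/\delta$, we obtain

$$|\theta_n(z)-\theta_1(z')|\le\delta\qquad(z,z'\in\mathcal S,\ |z|=|z'|).\tag{13}$$

In particular $|\theta_n|\le2$ on $\mathcal S$, because $\theta_1(|z|)\in[0,1]$.

For $s=j\nu$ with $\nu\notin\Omega$, and $\lambda\in\Sigma$, all arguments of $\theta_n$ in (10) lie in $\mathcal S$. As $\varepsilon\to0$, the factor indexed by $\omega$ tends to $1$, uniformly over $|\nu-\omega|\ge\gamma$ and $\lambda\in\Sigma$. Replacing both functions $\theta_n$ in a factor according to (13) changes that factor by at most $3\delta$. We can therefore fix $\varepsilon$ so small that, for all $\lambda\in\Sigma$,

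$$|g(j\nu,\lambda)|\le\delta\qquad\text{if }|\nu-\omega|\ge\gamma\text{ for all }\omega\in\Omega,\tag{14}$$

$$|g(j\nu,\lambda)-\theta_1(\varepsilon/\sigma)\theta_1(\lambda/\sigma)|\le4\delta\qquad\text{if }\sigma=|\nu-\omega|\in(0,\gamma],\ \omega\in\Omega.\tag{15}$$

**Step 3: nonsingularity.** In case (14), the Crouzeix–Palencia inequality bounds the second term of (11) by $3b\delta<1$.

In case (15), put $H=\theta_1(\varepsilon/\sigma)\theta_1(L_0/\sigma)$. The same inequality gives $\|g(j\nu,L_0)-H\|\le12\delta$. The matrix $2\theta_1(L_0/\sigma)-I$ is the average of the Cayley transforms $(2^kL_0-\sigma I)(2^kL_0+\sigma I)^{-1}$, which are contractions. As $\theta_1(\varepsilon/\sigma)\in[0,1]$, we get $\|2H-I\|\le1$. For $\nu=\omega$ we have $g(j\nu,L_0)=I$, and both estimates hold with $H=I$.

It follows that $\|H\|\le1$ and $\operatorname{Re}\,(H\mathbf x)^*(I-H)\mathbf x\ge0$ for all $\mathbf x$.

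Let $D=I+\kappa\mu_0(\Delta(j\omega)-I)$. By (9), its diagonal entries are convex combinations of $1$ and $e^{j\omega(\bar\tau/2-\tau_i)}$. They have real part at least $c_0$ and modulus at most $1$. For $\mathbf y=(I-H)\mathbf x+DH\mathbf x$ we thus have

$$\operatorname{Re}\,(H\mathbf x)^*\mathbf y\ge c_0\|H\mathbf x\|^2.$$

So $\|H\mathbf x\|\le\|\mathbf y\|/c_0$ and $\|\mathbf x\|\le\|\mathbf y\|+2\|H\mathbf x\|\le3\|\mathbf y\|/c_0$.

The smallest singular value of $I+(D-I)H$ is therefore at least $c_0/3$. By (12), the matrix (11) differs from $I+(D-I)H$ by at most $c_0/12+12b\delta\le c_0/6$. Hence (11) is nonsingular. ∎

## 4 Necessary conditions

In this section $\omega=\omega_{\max}>0$. Fix any protocol (2), let $A_c,C_c,D_c,F_c,H_c$ be the matrices of the non-root agents, and put $E_c=D_cH_c$. Both proofs reduce to the system

$$\begin{aligned}\dot x(t)&=Ax(t)+BF_c\big[\kappa x_c(t)+(1-\kappa)x_c(t-\tau)\big],\\ \dot x_c(t)&=(A_c+\lambda E_c)x_c(t)+\lambda C_cCx(t).\end{aligned}\tag{16}$$

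Problem 1 does not require the protocol states to converge, so we first remove the modes that the agents cannot see.

**Lemma 4.** *There are a polynomial $f(s,\lambda,z)$, monic in $s$, and a finite set $\Lambda_0\subset\mathbb C$ with the following properties.*

*(a) $f(s,0,z)$ does not depend on $z$, and $f(j\omega,\lambda,0)=0$ for all $\lambda$.*

*(b) Let $\lambda\notin\Lambda_0$ and $z_0=\kappa+(1-\kappa)e^{-s_0\tau}\ne0$. If $f(s_0,\lambda,z_0)=0$, then (16) has a solution with $x(t)=e^{s_0t}x_0$, $x_0\ne0$.*

*(c) Suppose that the protocol synchronizes a network in which all delays equal $\tau$. Suppose also that $\bar L$ has an eigenvector that vanishes at the roots, with eigenvalue $\lambda\notin\Lambda_0$. Then $f(s,\lambda,e^{-s\tau})\ne0$ for $\operatorname{Re}s\ge0$.*

*Proof.* Take a Kalman observability decomposition of $(BF_c,\,A_c+\lambda E_c)$ over the field $\mathbb C(\lambda)$. Outside a finite set $\Lambda_0$, it specializes to such a decomposition over $\mathbb C$.

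Let $f_u$ be the characteristic polynomial of the unobservable block. It is a monic divisor of $\det(sI-A_c-\lambda E_c)$, so by Gauss's lemma both $f_u$ and its cofactor are polynomials in $(s,\lambda)$. Define $f$ by

$$f_u(s,\lambda)f(s,\lambda,z)=\det\begin{pmatrix}sI-A&-zBF_c\\-\lambda C_cC&sI-A_c-\lambda E_c\end{pmatrix}.$$

Thus $f$ is the same determinant with the unobservable block deleted. It is a polynomial because $f_u$ is monic. Setting $\lambda=0$ or $z=0$ gives (a).

For (b), take a null vector of the reduced matrix. Its first component $x_0$ is nonzero, since otherwise its second component would be an unobservable eigenvector of the observable block. This vector gives an exponential solution of the reduced system. Solving the differential equation of the deleted block extends it to a solution of (16).

For (c), let $\mathbf v$ be the eigenvector. A solution of (16) with $\kappa=0$ gives a complex solution $\tilde x_i=\mathbf v_ix$, $x_{c,i}=\mathbf v_ix_c$ of the network, with the roots at rest. Its real and imaginary parts are real solutions, so $x(t)\to0$. Now apply (b). ∎

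### 4.1 Arbitrary networks

**Theorem 3.** *Let $\omega_{\max}>0$ and $\bar\tau>0$. Every protocol (2) fails to synchronize some network for some common delay $\tau\in[0,\bar\tau]$. The network can be chosen with one root, unit weights and exactly two incoming edges at every other node. Consequently, under Assumption 1, Problem 1 is solvable on $\mathbb G$ if and only if $\omega_{\max}=0$.*

*Proof.* Suppose that the protocol succeeds on all such networks for all common delays in $[0,\bar\tau]$.

**Step 1: the networks.** Take a root with no incoming edges, and arrange $m$ layers of two nodes in a ring. In $r\ge1$ of the layers, each node listens to the root and to one node of the preceding layer. In the remaining layers, each node listens to both nodes of the preceding layer.

An eigenvector that vanishes at the root and is constant on each layer exists whenever $(2-\lambda)^m=2^{m-r}$. For fixed $r$ and $k\in\mathbb Z$ this gives eigenvalues

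$$\lambda_m=2\big(1-e^{-(r\ln2+2\pi jk)/m}\big).$$

As $m\to\infty$, they tend to zero, eventually avoid $\Lambda_0$, and have arguments tending to $\arg(r\ln2+2\pi jk)$. These limits are dense in $[-\pi/2,\pi/2]$.

**Step 2: the characteristic roots near $j\omega$.** By Lemma 4(a),

$$f(s,0,z)=c_*(s-j\omega)^\varrho(1+o(1))\qquad(s\to j\omega),$$

with $\varrho\ge1$ and $c_*\ne0$ independent of $z$. Fix $\tau\in[0,\bar\tau]$. Near $(j\omega,0)$, the Weierstrass preparation theorem gives

$$f(s,\lambda,e^{-s\tau})=U(s,\lambda)\prod_{i=1}^\varrho\big(s-j\omega+\sigma_i(\lambda)\big),\qquad U(j\omega,0)=c_*.\tag{17}$$

The $\sigma_i$ are Puiseux series that vanish at zero, and their sum is holomorphic. By Lemma 4(c), $\operatorname{Re}\sigma_i(\lambda_m)>0$ for large $m$. So no $\sigma_i$ is identically zero, and on the right half plane $\sigma_i=c_i\lambda^{p_i}(1+o(1))$ with $c_i\ne0$ and $p_i>0$. Step 1 now yields

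$$\operatorname{Re}(c_ie^{jp_i\alpha})\ge0\qquad\text{for all }|\alpha|\le\pi/2.\tag{18}$$

This forces $p_i\le1$, and it forces $c_i>0$ when $p_i=1$.

Suppose that $p=\min_ip_i<1$. Since $\sum_i\sigma_i=O(\lambda)$, the coefficients $c_i$ with $p_i=p$ sum to zero. For these indices equality must hold in (18) for every $\alpha$, which is impossible. Hence $p_i=1$ and $c_i>0$ for all $i$.

**Step 3: varying the delay.** Let $\varphi(z)$ be the coefficient of $\lambda^\varrho$ in $f(j\omega,\lambda,z)/c_*$. Setting $s=j\omega$ in (17) shows that

$$\varphi(e^{-j\omega\tau})=\prod_ic_i>0\qquad\text{for every }\tau\in[0,\bar\tau].$$

A polynomial that is real on an arc of the unit circle is constant, because its imaginary part is a trigonometric polynomial that vanishes on an interval. So $\varphi$ is a positive constant. But $\varphi(0)=0$ by Lemma 4(a), a contradiction.

The last assertion of the theorem follows with Theorem 1. ∎

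### 4.2 Undirected networks and networks with bounded cycles

**Theorem 4.** *If $\bar\tau\omega_{\max}>\pi$, then Problem 1 is solvable neither on $\mathbb G_{\rm u}$ nor on any $\mathbb G_\ell$, $\ell\ge2$. On $\mathbb G_2$, every protocol fails on a network of three agents.*

*Proof.* Suppose that a protocol works on $\mathbb G_{\rm u}$, or on all three-node networks in $\mathbb G_2$. Fix a positive $\lambda\notin\Lambda_0$.

**Step 1: an unstable mixture of two delays.** Join a root to two leaves by undirected edges of weight $\lambda$. This network lies in both classes, and $(0,1,-1)$ is an eigenvector of $\bar L$ with eigenvalue $\lambda$. Lemma 4(c) with $\tau=0$ gives $f(j\omega,\lambda,1)\ne0$. So $z=0$ is an isolated zero of $f(j\omega,\lambda,\cdot)$.

By Rouché's theorem there are pairs $(s_0,z_0)$ arbitrarily close to $(j\omega,0)$ with $\operatorname{Re}s_0>0$ and $f(s_0,\lambda,z_0)=0$. Sufficiently close pairs have $z_0\ne0$, since $f(\cdot,\lambda,0)$ has finitely many zeros.

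At $(s,\kappa,\tau)=(j\omega,\tfrac12,\pi/\omega)$, the function $\kappa+(1-\kappa)e^{-s\tau}$ vanishes. Its derivatives with respect to $\kappa$ and $\tau$ are $2$ and $j\omega/2$, which are independent over $\mathbb R$. For a sufficiently close pair, the implicit function theorem gives $\kappa\in(0,1)$ and $\tau\in(0,\bar\tau)$ with

$$\kappa+(1-\kappa)e^{-s_0\tau}=z_0.$$

By Rouché's theorem again, we may perturb $\kappa$ to a rational number while keeping a root with $\operatorname{Re}s_0>0$ and $z_0\ne0$. By Lemma 4(b), the system (16) then has a solution $(x,x_c)$ with $x=e^{s_0t}x_0\ne0$.

**Step 2: realizing the mixture.** Take two groups of non-root agents, with delays $0$ and $\tau$. Let every node of the first group receive total weight $\kappa\lambda$ from the second, and every node of the second group total weight $(1-\kappa)\lambda$ from the first.

For $\mathbb G_2$, one node per group suffices. For $\mathbb G_{\rm u}$, write $\kappa=n_2/(n_1+n_2)$ and use the complete bipartite graph on $n_1+n_2$ nodes with weights $\lambda/(n_1+n_2)$. In both cases, attach a root to one node by an undirected edge of weight $a$.

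For $a=0$, keep the root at rest and give the two groups the protocol states $\kappa x_c$ and $-(1-\kappa)x_c$. Let their errors $\tilde x^{(1)}$ and $\tilde x^{(2)}$ solve the agent equations with initial difference $x_0$. By (16), this is a closed-loop solution with

$$\tilde x^{(1)}(t)-\tilde x^{(2)}(t)=e^{s_0t}x_0.\tag{19}$$

**Step 3: weak attachment of the root.** Let $\Psi_a(s)$ be the characteristic matrix of the closed loop, and let $\Gamma$ select the components $\tilde x$ of its state. For $a>0$ the network belongs to the class under consideration. So $\Gamma$ times the fundamental solution is bounded, and its Laplace transform $\Gamma\Psi_a^{-1}$ is holomorphic for $\operatorname{Re}s>0$.

As $a\to0$, these functions converge to $\Gamma\Psi_0^{-1}$ locally uniformly away from the isolated zeros of $\det\Psi_0$. By the maximum principle, $\Gamma\Psi_0^{-1}$ has no pole with $\operatorname{Re}s>0$ either.

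For any solution with $a=0$, the Laplace transform of $\tilde x$ is $\Gamma\Psi_0^{-1}$ times an entire function. It therefore has no pole at $s_0$, which contradicts (19). ∎

**Remark 1.** Theorems 2 and 4 identify the supremum of the tolerable delay bounds. They do not decide whether Problem 1 is solvable when $\bar\tau\omega_{\max}=\pi$.

## 5 Examples

**1. Substituting the commanded input is not enough.** Take a single integrator and the full-state protocol of [1], with $u_i(t)$ in place of $u_i(t-\tau_i)$ and $u_i=-k\chi_i$, $k>0$. For a common delay $\tau>0$, the characteristic equation of a mode is

$$s(s+k)+\lambda(s+ke^{-s\tau})=0.$$

It has the root $s=j\nu$ when

$$\frac1\lambda=-\frac1{j\nu}+\frac{k(1-e^{-j\nu\tau})}{j\nu(j\nu+k)}.$$

The real part of the right side tends to $\tau$ as $\nu\to0$, so $\operatorname{Re}\lambda>0$ for small $\nu$. Every such $\lambda$ occurs in some network: a ring of $m$ nodes with weight $c$, each fed by a root with weight $a$, has the eigenvalues $a$ and $a+c(1-e^{\pm2\pi j/m})$. So this protocol fails on $\mathbb G$ for every gain and every positive delay, although Theorem 1 provides one that succeeds.

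**2. The triple integrator.** For the agent simulated in [1], with $y_i$ the first state, take $F=(1\ \ 3\ \ 3)$ and $K=(3\ \ 3\ \ 1)^*$. Then

$$T_0(s)=\frac{15s^2+6s+1}{(s+1)^6}.$$

Since $T_0(0)=1$, we may take $h=0$ and $T=T_0$. The inequality $1+6\nu^2+225\nu^4<9(1+\nu^2)^5$ gives $b_1\le3$. Also $(r_1,r_2,r_3)=(\tfrac12,-4,\tfrac92)$, so $\sum_k k|r_k|=22$.

Condition (7) thus holds if $\varepsilon\le1/6$ and $132\,\varepsilon\bar\tau<1$. The delays simulated in [1] are at most $4$. The choice $\varepsilon=1/600$ covers that range on every network, without the delayed inputs and with arbitrary time variation of the delays.

**3. The harmonic oscillator.** Let $\ddot y_i+y_i=u_i(t-\tau_i)$. With the delayed input measured, [1] handles all networks for $\bar\tau<\pi/2$. Without it, no protocol (2) handles all networks for any $\bar\tau>0$. On undirected networks, or under any bound $\ell\ge2$ on the cycle length, every $\bar\tau<\pi$ can be handled and no $\bar\tau>\pi$ can.
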